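# Tracking Portfolios under Non-Convex Constraints with Bregman Matrix Divergences

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A portfolio manager is rarely free to hold a little of everything. Mandates limit the number of positions or of factors, and such limits are not convex: the average of two concentrated portfolios is less concentrated than either. We ask what it costs to respect such a limit at every period while following a changing market.

Markowitz measures risk by the variance [15]. Nock, Magdalou, Briys and Nielsen showed that, for returns in an exponential family, the variance gives way to a Bregman divergence [16], and to a Bregman matrix divergence when allocations are $d\times d$ matrices [17]. The main learning result of [17], its Theorem 2, concerns an algorithm whose allocations satisfy $\|\mathbf A_t\|_r\le\ell$, for any chosen Schatten exponent $r>0$. For $r\le1$, its total risk premium exceeds that of any references $\mathbf O_t$ obeying the same constraint by at most

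$$\frac1\eta\Big(\ell^2+\ell\sum_t\|\mathbf O_{t+1}-\mathbf O_t\|_r+|\mathbb T|\,\ell^2\big(d^{1/r-1/q}-1\big)^2\Big).\tag{1}$$

Here $q>2$, and $|\mathbb T|$ counts renormalizations, which may be as many as the $T$ periods. The factor $1/\eta$ contains another power of $d$, together with quantities known only after the run. The theorem also assumes an inequality linking the references to the algorithm's own iterates.

For $r\ge1$ the constraint is convex, and tracking over convex sets is now well understood. Projections avoid the last penalty in (1) [10, 12]. The optimal dependence on the horizon and on the total shift $V$ is $\sqrt{T(1+V)}$ [23]. Density matrices admit bounds logarithmic in $d$ [3, 8], and curved losses admit faster rates [13, 19].

For $r<1$ the constraint is a soft bound on the rank, and these results do not apply. Their iterates lie in the convex hull of the feasible set, and unbiased rounding increases a strictly convex loss. Rounding does work for losses that are *linear* in the matrix played, as in on-line variance minimization and PCA [20, 21, 22]. For nonlinear losses, the results we know of are those of general non-convex learning [11, 18], whose bounds are polynomial in the dimension.

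Our first contribution is a randomized algorithm that stays in an *arbitrary* set of allocations of bounded trace. For every smooth generator, its regret is

$$O\Big(\sqrt{T(1+V)\log d}\Big),\tag{2}$$

where $V$ is measured in trace norm and need not be known. Compared with (1), the renormalization penalty, the powers of $d$ and the assumption on the iterates all disappear, and the shift is measured in a smaller norm. For $r<1$ we also obtain a sublinear rate, logarithmic in $d$, with no smoothness assumption.

Our second contribution is a set of lower bounds. The rate (2) is minimax optimal in $T$, $V$ and $d$, and deterministic algorithms suffer linear regret. General smooth, strongly convex losses cost $\sqrt{dT}$ under the same constraints, so (2) cannot follow from results that treat the premium as a generic loss. Finally, sufficiently rough generators force a polynomial dependence on $d$ at the $\sqrt T$ scale. All of these results concern regret. We make no claim of computational efficiency.

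Section 2 gives two lemmas on matrix functions. Section 3 uses them to linearize the risk premium. Section 4 presents the algorithm and the main theorem, and Sect. 5 proves its optimality. The last two sections discuss the hypotheses and conclude.

## 2 Bregman Matrix Divergences and Matrix Functions

Bold capitals denote real symmetric matrices unless stated otherwise. The identity is $\mathbf I$ and the zero matrix is $\mathbf Z$. We write $\|\cdot\|_r$ for the Schatten (quasi-)norm, so that $\|\cdot\|_\infty$ is the operator norm. Throughout, $d\ge2$, and $C,c$ are positive universal constants that may change from line to line. Scalar functions act on matrices through their eigenvalues. The divergence with generator $\psi$ is

$$D_\psi(\mathbf L\|\mathbf N)\doteq\mathrm{Tr}\big(\psi(\mathbf L)-\psi(\mathbf N)-(\mathbf L-\mathbf N)\psi'(\mathbf N)\big).$$

We use three known facts.

- **(F1)** [4, Chap. V] If $u$ is $C^1$, the gradient of $\mathrm{Tr}\,u(\mathbf Y)$ is $u'(\mathbf Y)$. If $u$ is smooth, then in an eigenbasis of $\mathbf Y$ the first two derivatives of $s\mapsto u(\mathbf Y+s\mathbf H)$ at $0$ have entries $u[y_i,y_j]h_{ij}$ and $2\sum_ku[y_i,y_k,y_j]h_{ik}h_{kj}$. Brackets denote divided differences at the eigenvalues.
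- **(F2)** [9] If $u$ is entire and $\mathbf Y$ is any complex square matrix, then $\|u(\mathbf Y)\|_\infty$ is at most $1+\sqrt2$ times the maximum of $|u|$ on the numerical range of $\mathbf Y$.
- **(F3)** [2], [17, Lemma 1] For $1<q\le2$, the Bregman–Schatten generator $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex for $\|\cdot\|_q$. Its gradient at $\mathbf Y$ has dual norm $\|\mathbf Y\|_q$.

For smooth $u$, let

$$N(u)\doteq\sup\Big\|\frac{\mathrm d^2}{\mathrm ds^2}u(\mathbf Y+s\mathbf H)\Big|_{s=0}\Big\|_\infty,$$

where the supremum is over $\mathbf Y,\mathbf H$ *of any size* with $\|\mathbf H\|_\infty\le1$. The first-order Taylor remainder of $u(\mathbf Y+\mathbf H)$ then has norm at most $N(u)\|\mathbf H\|_\infty^2/2$.

The first lemma splits a function into scales. It is a variant of the dyadic decompositions of perturbation theory [1].

**Lemma 1.** *Let $g:\mathbb R\to\mathbb R$ be continuous, and set*

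$$\lambda\doteq\sup_{|x-y|\le1}|g(x)-g(y)|,\qquad\omega(s)\doteq\sup_{x,\ 0\le h\le s}|g(x+h)-2g(x)+g(x-h)|.\tag{3}$$

*If $\lambda<\infty$, there are smooth functions $u_0,u_1,\dots$ such that:*

1. *$\sup|g-\sum_{j=0}^mu_j|\le C\omega(2^{-m})$ for all $m\ge0$;*
2. *$\sup|u_j|\le C\omega(2^{-j})$ and $N(u_j)\le C4^j\omega(2^{-j})$ for all $j\ge1$;*
3. *$\sup|u_0'|\le C\lambda$ and $N(u_0)\le C\lambda$.*

*Proof.* Let $g_h(x)\doteq\mathrm E\,g(x+h\zeta)$, with $\zeta$ standard normal. Since $g$ has at most linear growth, $g_h$ extends to an entire function. Put $u_0\doteq g_1$ and $u_j\doteq g_{2^{-j}}-g_{2^{1-j}}$ for $j\geq1$. The symmetry of $\zeta$ and the standard inequality $\omega(ks)\le(1+k)^2\omega(s)$ give

$$\sup|g-g_h|\le\tfrac12\mathrm E\,\omega(h|\zeta|)\le2\omega(h).$$

This proves item 1.

Next, $g_h-g_{2h}=(g-g_{\sqrt3h})_h$. Shifting the Gaussian kernel of width $h$ by $\mathrm iy$ multiplies its modulus by $e^{y^2/(2h^2)}$. Hence $|g_h-g_{2h}|\le C\omega(h)$ on the strip $|\mathrm{Im}\,z|\le h$. This strip contains the numerical range of $\mathbf Y+z\mathbf H$ whenever $|z|\le h$ and $\|\mathbf H\|_\infty\le1$. By (F2) and Cauchy's estimate,

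$$N(g_h-g_{2h})\le C\omega(h)/h^2\qquad(h>0).\tag{4}$$

This proves item 2.

For $h\ge1$, differentiating the kernel and using $|g(x+h\zeta)-g(x)|\le\lambda(1+h|\zeta|)$ gives $|g_h'|\le C\lambda$ and $|g_h''|\le C\lambda/h$. Write

$$g_1=g_{2^k}+\sum_{i=0}^{k-1}(g_{2^i}-g_{2^{i+1}}).$$

Since $\omega(2^i)\le2^{i+1}\lambda$, inequality (4) bounds $N$ of the sum by $C\lambda$. For fixed $\mathbf Y,\mathbf H$, the second derivative of $g_{2^k}(\mathbf Y+s\mathbf H)$ tends to zero as $k\to\infty$, by (F1). This proves item 3. ∎

Polynomials of a density matrix are linear forms in its tensor powers [6], and swapping with a copy of a density matrix simulates the action of that matrix [14]. We combine these ideas with Bernstein's polynomials and a leave-one-out argument, which keeps the coefficients small in every dimension.

Let $\mathbb B$ be the set of positive semidefinite $d\times d$ matrices of trace at most $1$. For $\mathbf X\in\mathbb B$, the matrix $\hat{\mathbf X}\doteq\mathbf X\oplus(1-\mathrm{Tr}\,\mathbf X)$ is a density matrix of size $d+1$. Let $\mathbb H_n\doteq\mathbb R^d\otimes(\mathbb R^{d+1})^{\otimes n}$, with factors numbered $0,\dots,n$. For any matrix $\mathbf M$ on $\mathbb H_n$, symmetric or not, define the $d\times d$ matrix $E_{\mathbf X}(\mathbf M)$ by

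$$\mathrm{Tr}\big(\mathbf H\,E_{\mathbf X}(\mathbf M)\big)=\mathrm{Tr}\big((\mathbf H\otimes\hat{\mathbf X}^{\otimes n})\mathbf M\big)\quad\text{for all }\mathbf H\in\mathbb R^{d\times d}.\tag{5}$$

By duality, $\|E_{\mathbf X}(\mathbf M)\|_\infty\le\|\mathbf M\|_\infty$.

Let $\mathbf S_i$ act as $\sum_{k,l\le d}\boldsymbol e_k\boldsymbol e_l^\top\otimes\boldsymbol e_l\boldsymbol e_k^\top$ on factors $0$ and $i$, and as the identity on the others. This is the swap of $\mathbb R^d\otimes\mathbb R^d$ padded with zeros, so $\|\mathbf S_i\|_\infty=1$ and $E_{\mathbf X}(\mathbf S_i)=\mathbf X$. Given a $d\times d$ matrix $\boldsymbol\Theta$, put

$$\mathbf Y_n\doteq\boldsymbol\Theta\otimes\mathbf I-\frac1n\sum_{i=1}^n\mathbf S_i.$$

**Lemma 2.** *If $N(u)<\infty$, there are matrices $\mathbf J_n$ on $\mathbb H_n$ ($n\ge2$), depending only on $u$ and $\boldsymbol\Theta$, such that $\|\mathbf J_n\|_\infty\le2N(u)/n^2$ and*

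$$u(\boldsymbol\Theta-\mathbf X)=E_{\mathbf X}\big(u(\mathbf Y_k)\big)+\sum_{n>k}E_{\mathbf X}(\mathbf J_n)\qquad\text{for all }\mathbf X\in\mathbb B,\ k\ge1.$$

*Proof.* On $\mathbb H_n$, let $\mathbf Y_n^{(i)}\doteq\boldsymbol\Theta\otimes\mathbf I-\frac1{n-1}\sum_{j\ne i}\mathbf S_j$, and define

$$\mathbf J_n\doteq u(\mathbf Y_n)-\frac1n\sum_{i=1}^nu(\mathbf Y_n^{(i)}).$$

The differences $\mathbf Y_n^{(i)}-\mathbf Y_n$ have norm at most $2/n$ and sum to zero. In the Taylor expansion around $\mathbf Y_n$, the first-order terms therefore cancel, which gives the bound on $\mathbf J_n$.

By symmetry, $E_{\mathbf X}(u(\mathbf Y_n^{(i)}))=E_{\mathbf X}(u(\mathbf Y_{n-1}))$. The series thus telescopes, and it remains to show that $E_{\mathbf X}(u(\mathbf Y_n))\to u(\boldsymbol\Theta-\mathbf X)$.

For a monomial of degree $s$, the matrix $\mathbf Y_n^s$ is the average of the products $\prod_{l=1}^s(\boldsymbol\Theta\otimes\mathbf I-\mathbf S_{i_l})$ over all index tuples. When the indices are distinct, $E_{\mathbf X}$ factorizes over the product and gives $(\boldsymbol\Theta-\mathbf X)^s$. The other tuples form a vanishing fraction, and their products have norm at most $(\|\boldsymbol\Theta\|_\infty+1)^s$. The limit therefore holds for polynomials. It extends to $u$ by uniform approximation on $[-\|\boldsymbol\Theta\|_\infty-1,\|\boldsymbol\Theta\|_\infty+1]$. ∎

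## 3 Mean-Divergence: A Linearization of the Risk Premium

Consider an investor with risk aversion $a>0$ and allocation $\mathbf A$, in a market with natural parameter $\boldsymbol\Theta$. In the model of [17], the risk premium and the certainty equivalent are

$$\mathrm P_\psi(\mathbf A;\boldsymbol\Theta)=\frac1aD_\psi(\boldsymbol\Theta-a\mathbf A\|\boldsymbol\Theta),\qquad\mathrm C_\psi(\mathbf A;\boldsymbol\Theta)=\mathrm{Tr}\big(\mathbf A\psi'(\boldsymbol\Theta)\big)-\mathrm P_\psi(\mathbf A;\boldsymbol\Theta).$$

We allow *any* nonempty feasible set $\mathbb K\subseteq\ell\,\mathbb B$. This includes the sets of [17] for all $r\le1$, as well as constraints on rank, sparsity or minimum investment. Since $\mathbf Z$ has zero premium, the problem is meaningful only if some investment is required or if returns are counted. To cover both cases we use the loss

$$L(\mathbf A)\doteq\mathrm P_\psi(\mathbf A;\boldsymbol\Theta)-\mathrm{Tr}(\mathbf A\mathbf R).$$

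It equals the premium for $\mathbf R=\mathbf Z$, and minus the certainty equivalent for $\mathbf R=\psi'(\boldsymbol\Theta)$.

We assume that $\psi$ is strictly convex and differentiable on a closed interval $\mathbb J$. A pair $(\boldsymbol\Theta,\mathbf R)$ is *admissible* if $\|\mathbf R\|_\infty\le\rho$ and the spectra of $\boldsymbol\Theta$ and $\boldsymbol\Theta-a\ell\mathbf I$ lie in $\mathbb J$. Fix a continuous extension of $\psi'$ to $\mathbb R$, and extend $\psi$ accordingly. Let $\lambda$ and $\omega$ be the quantities (3) for

$$g(x)\doteq\psi'(a\ell x).$$

We require $\lambda<\infty$, which can always be arranged when $\mathbb J$ is compact.

Replacing $\mathbf A$, $\boldsymbol\Theta$ and $\psi(x)$ by $\mathbf A/\ell$, $\boldsymbol\Theta/(a\ell)$ and $\psi(a\ell x)/(a\ell)$ divides $L$ by $\ell$. **In Theorem 1, the algorithm and all proofs, we therefore take $a=\ell=1$**, so that $g=\psi'$.

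Lemma 2 expands the gradient of $L$. To recover $L$ itself, we integrate along paths. A *route* is a polygonal path $\gamma:[0,1]\to\mathbb B$ that starts at $\mathbf Z$ and has trace-norm length at most $2$. Its *features* are

$$\Phi(\gamma)\doteq\Big(\int_0^1\dot\gamma(s)\otimes\widehat{\gamma(s)}^{\otimes n}\,\mathrm ds\Big)_{n=1}^T.$$

For tuples of matrices, write $\langle M,F\rangle\doteq\sum_n\mathrm{Tr}(\mathbf M_n\mathbf F_n)$ and $|F|\doteq\max_n\|\mathbf F_n\|_1$. Then $|\Phi(\gamma)|\le2$. Moreover, appending a segment of length $v$ to a route moves its features by at most $v$. Plain tensor powers of the end point could move by $nv$, and this is the reason for using routes.

**Theorem 1.** *For $m\ge0$, let $\Lambda_m\doteq\rho+\lambda+\sum_{j=1}^m2^j\omega(2^{-j})$. There are positive weights with $\sum_{n\ge1}\sqrt n\,w_n\le C\Lambda_m$ and the following property. Every admissible pair determines a tuple $M=(\mathbf M_n)_{n\le T}$ with $\|\mathbf M_n\|_\infty\le w_n$ such that, for every route $\gamma$,*

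$$\big|L(\gamma(1))-\langle M,\Phi(\gamma)\rangle\big|\le C\Lambda_m\big(2^{-m}+T^{-1/2}\big).\tag{6}$$

*Proof.* We have $L(\mathbf Z)=0$ and $\nabla L(\mathbf X)=g(\boldsymbol\Theta)-\mathbf R-g(\boldsymbol\Theta-\mathbf X)$. In the last term, replace $g$ by $\sum_{j\le m}u_j$ from Lemma 1. Since $\omega(1)\le2\lambda$, the error in operator norm is at most $C\omega(2^{-m})\le C2^{-m}\Lambda_m$, for every $m\ge0$.

Apply Lemma 2 to each $u_j$ with $k=4^j$, and collect the terms that act on the same space $\mathbb H_n$. This gives

$$\Big\|\nabla L(\mathbf X)-\sum_{n\ge1}E_{\mathbf X}(\mathbf M_n)\Big\|_\infty\le C2^{-m}\Lambda_m,\tag{7}$$

where $\mathbf M_1=(g(\boldsymbol\Theta)-\mathbf R)\otimes\mathbf I-u_0(\boldsymbol\Theta\otimes\mathbf I-\mathbf S_1)$.

To bound $\mathbf M_1$, use an eigenbasis of $\boldsymbol\Theta$ in both factors. In this basis $\boldsymbol\Theta\otimes\mathbf I$ is diagonal, and $\mathbf S_1$ is still a permutation matrix padded with zeros. By (F1), the derivative of $u_0$ in direction $\mathbf S_1$ is obtained by multiplying the entries of $\mathbf S_1$ by divided differences. Its norm is thus at most $\sup|u_0'|$, and

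$$\|\mathbf M_1\|_\infty\le\rho+\sup|g-u_0|+\sup|u_0'|+N(u_0)/2\le C(\rho+\lambda).$$

By Lemmas 1 and 2, we may therefore take

$$w_n\doteq\frac{C(\rho+\lambda)}{n^2}+C\sum_{j=1}^m\omega(2^{-j})\Big(1_{\{n=4^j\}}+\frac{4^j}{n^2}1_{\{n>4^j\}}\Big).$$

Since $\sum_{n>4^j}n^{-3/2}\le2^{1-j}$, we get $\sum_n\sqrt n\,w_n\le C\Lambda_m$. In particular, dropping the terms $n>T$ from (7) costs at most $C\Lambda_m/\sqrt T$. Integrating along $\gamma$ and using (5) yields (6). ∎

Taking $m=0$ and straight routes shows that $|L|\le G$ on $\mathbb B$, where $G\doteq C(\rho+\lambda)$.

## 4 On-line Learning under Arbitrary Constraints

At each period $t=1,\dots,T$, the investor chooses a distribution $\mu_t$ on $\mathbb K$ and draws an allocation from it. The market, which may know $\mu_t$ but not the draw, reveals an admissible pair $(\boldsymbol\Theta_t,\mathbf R_t)$ with loss $L_t$. For references $\mathbf O_1,\dots,\mathbf O_T\in\mathbb K$, define

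$$\mathrm{Reg}\doteq\sum_{t=1}^T\big(\mathrm E_{\mu_t}L_t-L_t(\mathbf O_t)\big),\qquad V\doteq\sum_{t=2}^T\|\mathbf O_t-\mathbf O_{t-1}\|_1,$$

$$\varepsilon\doteq\min\Big\{1,\sqrt{\frac{(1+V/\ell)\log d}{T}}\Big\}.$$

We first describe an algorithm $\mathcal B_K$ that uses a guess $K$ for $1+V$. Let $m\ge0$ be the largest integer such that $2^{-m}\ge\min\{1,\sqrt{K\log d/T}\}$, and take the weights of Theorem 1. Let $p_n\doteq(n+1)\log(d+1)>2$, and let $q_n$ be its Hölder conjugate. Set

$$Q(F)\doteq\frac12\sum_{n=1}^Tw_n\sqrt{p_n}\,\|\mathbf F_n\|_{q_n}^2,\qquad\eta\doteq\sqrt{K/T}.$$

The Bregman divergence $D_Q$ is a weighted sum of the Bregman–Schatten divergences of [17]. Let $\mathbb D$ be the closed convex hull of the features of the routes that end in $\mathbb K$. Starting from $F_1\doteq\arg\min_{\mathbb D}Q$, algorithm $\mathcal B_K$ repeats two steps.

- **(Allocate)** Choose a finitely supported distribution on routes ending in $\mathbb K$ whose mean features $\bar F$ satisfy $|\bar F-F_t|\le1/T$. Let $\mu_t$ be the law of the end point.
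- **(Update)** Let $M_t$ be the tuple of Theorem 1 for $(\boldsymbol\Theta_t,\mathbf R_t)$, and set
$$F_{t+1}\doteq\arg\min_{F\in\mathbb D}\ \eta\langle M_t,F\rangle+D_Q(F\|F_t).$$

The final algorithm $\mathcal B$ removes the guess in the manner of [23]. It runs $\mathcal B_{2^i}$ for $1\le i\le\lceil\log_2(2T)\rceil$, and mixes their distributions $\mu_t^i$ with weights proportional to

$$\frac1{i(i+1)}\exp\Big(-\frac1{G\sqrt T}\sum_{s<t}\mathrm E_{\mu_s^i}L_s\Big).$$

**Theorem 2.** *For every nonempty $\mathbb K\subseteq\ell\,\mathbb B$, algorithm $\mathcal B$ plays only allocations in $\mathbb K$. For every admissible market sequence and all references in $\mathbb K$, it satisfies*

$$\mathrm{Reg}\le C\ell\Big(\rho+\lambda+\int_\varepsilon^1\frac{\omega(s)}{s^2}\,\mathrm ds\Big)\,\varepsilon T.\tag{8}$$

*Proof.* We begin with a correct guess.

**Lemma 3.** *If $1+V\le K$, the regret of $\mathcal B_K$ is at most $C\Lambda_m\sqrt{KT\log d}$.*

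*Proof.* We first lift the references to routes. Let $\gamma_1$ be the segment from $\mathbf Z$ to $\mathbf O_1$. Obtain $\gamma_t$ by appending $[\mathbf O_{t-1},\mathbf O_t]$ to $\gamma_{t-1}$, unless the total appended length would exceed $1$. In that case, restart with the segment from $\mathbf Z$ to $\mathbf O_t$.

Each restart accounts for more than one unit of shift, so there are at most $V$ restarts. Each moves the features by at most $3$. Hence $U_t\doteq\Phi(\gamma_t)\in\mathbb D$ satisfies

$$\sum_{t\ge2}|U_t-U_{t-1}|\le4V.\tag{9}$$

Let $B\doteq\sum_{n\le T}w_n\sqrt{p_n}\le C\Lambda_m\sqrt{\log d}$. The optimality of $F_{t+1}$ and the three-point identity for Bregman divergences give

$$\eta\langle M_t,F_t-U_t\rangle\le\underbrace{D_Q(U_t\|F_t)-D_Q(U_t\|F_{t+1})}_{\delta_{t,1}}+\underbrace{\eta\langle M_t,F_t-F_{t+1}\rangle-D_Q(F_{t+1}\|F_t)}_{\delta_{t,2}}.$$

Since $\dim\mathbb H_n\le e^{p_n}$, the $n$-th component of $M_t$ has $p_n$-norm at most $ew_n$. Since $q_n-1\ge1/p_n$, Hölder's inequality and (F3) yield

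$$\delta_{t,2}\le\sum_n\sup_{x\ge0}\Big(e\eta w_nx-\frac{w_nx^2}{2\sqrt{p_n}}\Big)\le4\eta^2B.$$

On $\mathbb D$ we have $0\le Q\le2B$, and (F3) gives $|\langle\nabla Q(F),H\rangle|\le2B|H|$. The choice of $F_1$ gives $D_Q(U_1\|F_1)\le Q(U_1)$. Regrouping the terms and using (9),

$$\sum_t\delta_{t,1}\le D_Q(U_1\|F_1)+\sum_{t\ge2}\big(Q(U_t)-Q(U_{t-1})-\langle\nabla Q(F_t),U_t-U_{t-1}\rangle\big)\le2B+8BV.$$

It follows that $\sum_t\langle M_t,F_t-U_t\rangle\le12B\sqrt{KT}$.

Finally, apply (6) to the routes drawn by the algorithm and to the routes $\gamma_t$. Together with the tolerance $1/T$, this adds at most $C\Lambda_m(T2^{-m}+\sqrt T)$. The choice of $m$ ensures $2^{-m}\le2\sqrt{K\log d/T}$, and the lemma follows. ∎

We return to the theorem. If $\varepsilon=1$, then (8) follows from $|L_t|\le G$. Otherwise, since $V\le2(T-1)$, one of the guesses $K=2^i$ lies in $[1+V,2(1+V)]$.

Exponential weights with prior $\pi$, rate $\beta$ and losses in $[-G,G]$ have regret at most $\beta^{-1}\log(1/\pi_i)+\beta G^2T/2$ against expert $i$ [7, Chap. 2]. So $\mathcal B$ loses at most

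$$G\sqrt T\,\big(\log(i(i+1))+1/2\big)\le CG\sqrt{KT}$$

more than $\mathcal B_K$. For this guess $2^{-m}\ge\varepsilon$. As $\omega$ is non-decreasing,

$$\sum_{j=1}^m2^j\omega(2^{-j})\le2\int_\varepsilon^1\frac{\omega(s)}{s^2}\,\mathrm ds.$$

Lemma 3 now gives (8). ∎

By Azuma's inequality, with probability at least $1-\delta$ the realized regret obeys the same bound plus $C\ell(\rho+\lambda)\sqrt{T\log(1/\delta)}$, for all references at once.

**Corollary 1.** *Suppose that $\psi$ is $C^2$ on $\mathbb J$, that $\psi''\le b_2$, and that $\psi''$ is $b_3$-Lipschitz, where $b_3=\infty$ is allowed. Then*

$$\mathrm{Reg}\le C\Big(\rho\ell+ab_2\ell^2\Big[1+\log\min\Big\{\frac1\varepsilon,\,1+\frac{a\ell b_3}{b_2}\Big\}\Big]\Big)\,\varepsilon T.$$

*In particular, for risk premia and $a\ell b_3\le b_2$,*

$$\sum_{t=1}^T\mathrm E_{\mathbf A\sim\mu_t}\mathrm P_\psi(\mathbf A;\boldsymbol\Theta_t)\le\sum_{t=1}^T\mathrm P_\psi(\mathbf O_t;\boldsymbol\Theta_t)+Cab_2\ell^2\sqrt{T(1+V/\ell)\log d}.$$

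*Proof.* Extend $\psi''$ by constants outside $\mathbb J$. Then $\lambda\le a\ell b_2$ and $\omega(s)\le\min\{a\ell b_2s,\,(a\ell)^2b_3s^2\}$. Insert these bounds in (8). ∎

This gives (2) for the von Neumann, logdet and exponential generators, on any compact interval interior to their domains. On the Schatten balls with $r<1$, we can also dispense with smoothness.

**Corollary 2.** *Let $0<r<1$, and suppose that $\|\mathbf A\|_r\le\ell$ on $\mathbb K$. If $\Omega\doteq\sup_{\mathbb J}\psi'-\inf_{\mathbb J}\psi'$ is finite, a variant of $\mathcal B$ satisfies*

$$\mathrm{Reg}\le C\ell(\rho+\Omega)\,\varepsilon^{\frac{1-r}{2-r}}\,T.$$

*Proof.* Extend $g$ by constants. For $0<h\le1$, let $\psi_h$ be a primitive of its Gaussian smoothing $g_h$, and put $\phi\doteq\psi-\psi_h$. Since $g$ is monotone, $|\phi'|\le\Omega$ and $\int|\phi'|\le\Omega h$.

Subtract a positive rank-one matrix of trace $\alpha$ from a symmetric matrix. By interlacing, the eigenvalues move across intervals with disjoint interiors and total length $\alpha$. Hence $\mathrm{Tr}\,\phi$ changes by at most $\Omega\min\{\alpha,h\}$. Doing this successively for the eigenvalues $\alpha_i$ of $\mathbf A\in\mathbb K$ gives

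$$|\mathrm{Tr}\,\phi(\boldsymbol\Theta-\mathbf A)-\mathrm{Tr}\,\phi(\boldsymbol\Theta)|\le\Omega\sum_i\min\{\alpha_i,h\}\le\Omega h^{1-r}.$$

So on $\mathbb K$, the loss $L$ is within $\Omega h^{1-r}$ of the loss with generator $\psi_h$ and linear term $\mathbf R+g_h(\boldsymbol\Theta)-g(\boldsymbol\Theta)$. For the latter, $\omega(s)\le C\Omega\min\{1,s^2/h^2\}$, and thus $\Lambda_m\le C(\rho+\Omega/h)$.

Run $\mathcal B_K$ on these smoothed losses, with $h=\min\{1,(K\log d/T)^{1/(4-2r)}\}$. By Lemma 3, if $1+V\le K$, its regret for the true losses is at most

$$C(\rho+\Omega/h)\sqrt{KT\log d}+2\Omega h^{1-r}T.$$

Mix the guesses using the true losses, and conclude as in Theorem 2. ∎

## 5 Lower Bounds on Learning in the Mean-Divergence Model

We now take $\rho=0$ and add a minimum investment to the constraint of [17]. For $0<r<1$ and $0<\tau\le1$, let

$$\mathbb K_{r,\tau}\doteq\{\mathbf A\succeq\mathbf Z:\ \|\mathbf A\|_r\le\ell,\ \mathrm{Tr}\,\mathbf A\ge\tau\ell\},\qquad\kappa\doteq\tau^{1/(1-r)}.$$

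In this section $V\ge0$ is a prescribed bound on the total shift, and $\varepsilon$ is defined from it.

We use the classical random-sign argument [7]. Let $\xi_t$ be independent uniform signs, let $1\le k\le n$, and let $j(t)$ cycle through $1,\dots,k$. Khintchine's inequality states that $\mathrm E|\xi_1+\dots+\xi_s|\ge\sqrt{s/2}$. Each index occurs at least $n/(2k)$ times in $n$ periods, so

$$\mathrm E\min_{x\in\{\pm1\}^k}\sum_{t=1}^n\xi_tx_{j(t)}\le-\frac12\sqrt{kn}.\tag{10}$$

**Theorem 3.** *Let $\mathbb K=\mathbb K_{r,\tau}$, $d\ge2/\kappa^2$, and $\psi(x)=b_2x^3/(24a\ell)$ on $\mathbb J=[a\ell,4a\ell]$.*

1. *Every algorithm has worst-case regret at least $c\kappa^2ab_2\ell^2\,\varepsilon T$.*
2. *Every deterministic algorithm has worst-case regret at least $\kappa^2ab_2\ell^2T/16$, even for $V=0$.*

*Now let $\psi$ be any generator and $\mathbb K=\{\ell\boldsymbol e_i\boldsymbol e_i^\top:i\le d\}$.*

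3. *If the scalar premium $\mathrm P_\psi(\ell;\theta)$ takes two values differing by $\Delta$ at admissible $\theta$, every algorithm has worst-case regret at least $c\Delta\,\varepsilon T$.*

*Proof.* For items 1 and 2, scaling reduces the problem to $a=\ell=1$ and $\psi(x)=x^3/6$, with regret multiplied by $ab_2\ell^2/4$. Take $\boldsymbol\Theta=3\mathbf I+\boldsymbol\Sigma$ with $\|\boldsymbol\Sigma\|_\infty\le1$. Then

$$\mathrm P_\psi(\mathbf A;\boldsymbol\Theta)=f(\mathbf A)+\tfrac12\mathrm{Tr}(\boldsymbol\Sigma\mathbf A^2),\qquad f(\mathbf A)\doteq\tfrac32\mathrm{Tr}\,\mathbf A^2-\tfrac16\mathrm{Tr}\,\mathbf A^3.$$

On $\mathbb K$ we have $\tau\le\mathrm{Tr}\,\mathbf A\le\|\mathbf A\|_\infty^{1-r}$, so $\|\mathbf A\|_\infty\ge\kappa$. Let $\mathbf A_*$ minimize $f$ on $\mathbb K$, with eigenvalues $\alpha_1\ge\dots\ge\alpha_d$. All its orthogonal conjugates are also minimizers.

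*Item 1.* Consider a block of $n$ periods, and let $k\doteq\min\{n,\lfloor\log_2d\rfloor\}$. Label the stocks by vectors $x^{(i)}\in\{\pm1\}^k$, using every label. Let $\boldsymbol\Sigma_t$ be diagonal with entries $\xi_tx^{(i)}_{j(t)}$, and let $s_i$ be the sum of the $i$-th entries over the block. Any algorithm has expected premium at least $f(\mathbf A_*)$ per period.

As reference, take the diagonal matrix that puts $\alpha_1$ on a stock minimizing $s_i$, and the other eigenvalues in uniformly random order. Averaged over this order, its total premium is

$$nf(\mathbf A_*)+\frac12\Big((\alpha_1^2-\beta)\min_is_i+\beta\sum_is_i\Big),$$

where

$$\beta\doteq\frac{\sum_{i\ge2}\alpha_i^2}{d-1}\le\frac{\alpha_1(1-\alpha_1)}{d-1}\le\frac{\alpha_1^2}2.$$

Since $\mathrm E\sum_is_i=0$, inequality (10) shows that the expected regret on the block is at least $\kappa^2\sqrt{kn}/8$.

Split the horizon into $\nu\doteq\min\{T,1+\lfloor V/2\rfloor\}$ blocks, each of length at least $T/(2\nu)$. The total shift is at most $2(\nu-1)\le V$. The expected regret is at least $c\kappa^2\min\{T,\sqrt{\nu T\log d}\}\ge c\kappa^2\varepsilon T$.

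*Item 2.* Let $\boldsymbol\Sigma_t$ project onto a top eigenvector of the investor's allocation. The investor pays at least $f(\mathbf A_*)+\kappa^2/2$ per period. A uniformly random conjugate of $\mathbf A_*$ pays on average at most $f(\mathbf A_*)+1/(2d)\le f(\mathbf A_*)+\kappa^2/4$.

*Item 3.* Use the same blocks and labels. Let $\boldsymbol\Theta_t$ be diagonal, with its $i$-th entry chosen between the two given values of $\theta$ according to the sign $\xi_tx^{(i)}_{j(t)}$. The premium of stock $i$ is then a constant plus $\frac\Delta2\xi_tx^{(i)}_{j(t)}$, and (10) applies on each block. ∎

The cubic generator satisfies $\psi''\le b_2$ and $a\ell b_3\le b_2$. For $\tau=1$, Corollary 1 and Theorem 3 therefore show that the minimax regret is, up to universal constants,

$$ab_2\ell^2\min\Big\{T,\sqrt{T(1+V/\ell)\log d}\Big\}.$$

For other values of $\tau$ and $d\ge2/\kappa^2$, the same holds with constants depending on $r$ and $\tau$. Item 2 shows that on these sets, no deterministic normalization rule can avoid a penalty linear in $T$.

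## 6 Discussion

Theorem 2 uses two properties of the premium: it is a trace function, and its generator has some regularity. We show that the rate (2) needs both. Throughout this section, $a=\ell=1$ and $\rho=V=0$.

If $1\le\psi''\le3$, the premium vanishes at $\mathbf Z$ together with its gradient, and its Hessian for the Frobenius norm has spectrum in $[1,3]$. Losses with only these properties are exponentially harder in their dependence on $d$.

**Theorem 4.** *Let $\mathbb K=\mathbb K_{r,1}$, the set of rank-one density matrices. Against general losses with the properties just listed, every algorithm has worst-case regret at least $c\min\{T,\sqrt{dT}\}$.*

*Proof.* A standard packing of the sphere gives an integer $k$ with $c\min\{T,d\}\le k\le T$, and matrices $\mathbf U_x\in\mathbb K$, for $x\in\{\pm1\}^k$, at pairwise Frobenius distance at least $1$.

The bump $\varphi(\mathbf Y)\doteq(1-4\|\mathbf Y\|_2^2)_+^3$ is $C^2$, and its Hessian has norm at most $24$. Its translates by the $\mathbf U_x$ have supports with disjoint interiors, none of which contains $\mathbf Z$. So the losses

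$$L_t(\mathbf A)\doteq\|\mathbf A\|_2^2+\frac1{48}\sum_x(\xi_tx_{j(t)}-1)\,\varphi(\mathbf A-\mathbf U_x)$$

have the required properties. Every $\mathbf A\in\mathbb K$ has expected loss at least $47/48$, while $L_t(\mathbf U_x)=(47+\xi_tx_{j(t)})/48$. Apply (10). ∎

Next consider the generators $|x|^p$ of [17] on $\mathbb J=[-1,1]$. For $p\ge2$ the integral in (8) is bounded, so the rate (2) holds. For $p<3/2$ it fails. The proof encodes the local decoding of Reed–Muller codes in the spectrum of $\boldsymbol\Theta-\mathbf A$. Locally decodable codes were used in a related way for tensor norms in [5].

**Theorem 5.** *Let $\psi(x)=|x|^p$ with $1<p<3/2$, and let $0<\alpha<3/2-p$. For infinitely many $d$, there is a finite set $\mathbb K$ of density matrices on which every algorithm has worst-case regret at least $d^\alpha\sqrt T$, for all $T\ge d$.*

*Proof.* Fix $n\ge2$. Let $q\ge4$ be a power of two, and let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Choose $\mathbb S\subseteq\mathbb F_q$ of size $\lceil q/n\rceil$, and list the points of $\{1\}\times\mathbb S^{n-1}$ as $v_1,\dots,v_k$.

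We have $(n-1)(|\mathbb S|-1)\le q-1$. So for each $x\in\{\pm1\}^k$, interpolation and homogenization give a homogeneous polynomial $f_x$ of degree $q-1$, possibly zero, with $\chi(f_x(v_j))=x_j$ for all $j$. The sum $\sum_{s\in\mathbb F_q}s^i$ equals $0$ for $0\le i<q-1$ and $1$ for $i=q-1$. Hence $\sum_sf_x(z+sv)=f_x(v)$, and

$$\prod_{s\in\mathbb F_q}\chi\big(f_x(z+sv_j)\big)=x_j\qquad\text{for all }z\in\mathbb F_q^n.\tag{11}$$

Index $d\doteq2q^n$ stocks by $\mathbb F_q^n\times\{0,1\}$. We define two signed perfect matchings and identify them with their adjacency matrices.

- The matching $\mathbf U_x$ joins $(z,0)$ to $(z,1)$ with sign $\chi(f_x(z))$.
- For the matching $\mathbf W_{j,\xi}$, order each line of direction $v_j$ cyclically as $z_1,\dots,z_q$, and join $(z_i,1)$ to $(z_{i+1},0)$. One edge per line has sign $\xi$, and the others have sign $+1$.

Let $\mathbb K$ consist of the density matrices $\mathbf A_x\doteq(\mathbf I-\mathbf U_x)/d$, and take $\boldsymbol\Theta\doteq(\mathbf I+\mathbf W_{j,\xi})/d$. Both matchings square to $\mathbf I$. They and their product have zero trace. Therefore $\mathrm{Tr}\,\psi(\boldsymbol\Theta)$ and $\mathrm{Tr}(\mathbf A_x\psi'(\boldsymbol\Theta))$ do not depend on $x$, $j$ or $\xi$.

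The matrix $d(\boldsymbol\Theta-\mathbf A_x)=\mathbf U_x+\mathbf W_{j,\xi}$ describes a disjoint union of signed cycles of length $2q$. By (11), the product of the signs on each cycle is $\xi x_j$. Each cycle thus has eigenvalues $2\cos(\pi i/q)$, for $0\le i<2q$, if $\xi x_j=1$, and $2\cos(\pi(i+\frac12)/q)$ otherwise. As $q$ is even, we may replace cosines by sines in both lists.

Now use the classical Fourier series

$$|2\sin\theta|^p=\beta_0-\sum_{l\ge1}\beta_l\cos(2l\theta),\qquad\beta_l=\frac{2\Gamma(p+1)\sin(\pi p/2)}\pi\cdot\frac{\Gamma(l-p/2)}{\Gamma(l+1+p/2)}\quad(l\ge1).$$

These coefficients are positive and of order $l^{-1-p}$. Both grid averages of $\cos(2l\theta)$ vanish unless $q$ divides $l$, in which case they are $1$ and $(-1)^{l/q}$. The two averages of $|2\sin\theta|^p$ therefore differ by at least $2\beta_q$. So

$$\mathrm P_\psi(\mathbf A_x;\boldsymbol\Theta)=\text{constant}-\Delta\,\xi x_j,\qquad\Delta\ge c_p\,d^{1-p}q^{-3},$$

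where $c_p>0$ depends only on $p$.

At period $t$, use $(j,\xi)=(j(t),-\xi_t)$. Since $(q/n)^{n-1}\le k\le d\le T$, inequality (10) gives regret at least

$$\frac\Delta2\sqrt{kT}\ge c_{p,n}\,d^{\,3/2-p-7/(2n)}\sqrt T.$$

Choose $n$ so that the exponent exceeds $\alpha$, and let $q$ grow. ∎

## 7 Conclusion

In the mean-divergence model with a smooth generator, a randomized investor can obey any constraint within a trace budget and still track shifting references with regret $O(\sqrt{T(1+V)\log d})$. This rate is optimal. It covers the non-convex range $r<1$ of Theorem 2 in [17], without the renormalization penalty of that theorem. The reason is that the premium is linear in tensor features of routes, with coefficients that do not grow with the dimension.

Two questions remain open. The first is computational, since our algorithm optimizes over tensor spaces of very large dimension. The second is the exact regularity that the rate requires. For the generators $|x|^p$, it holds when $p\ge2$ and fails when $p<3/2$, and the range in between is undecided.
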